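\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{H\"older stable decoding of the stationary state and the conformal factor of a quadratic mean field game by large exit rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Lo decode the unknown stationary state of a quadratic mean field game, together with its function parameters, from small boundary perturbations. We ask whether the perturbations ought to be small. Explicit examples show that, under any fixed bound on the perturbations, the full nonlinear Cauchy data give at best logarithmic stability. Large perturbations behave differently. We offer exit rewards of size $\lambda$ for a time of order $1/\lambda$, and record for each offer only how many agents leave. If these counts have error $\delta$, they determine the stationary state and the Hamiltonian with error $O((\delta+1/\lambda)^\theta)$. We assume a smooth domain of dimension at least two with an absorbing boundary, a known conformal class, a known standing exit cost, a priori bounds, and a running cost that is bounded below and grows at most polynomially. No interior data, monotonicity or condition on the geodesics is needed. The estimate holds for every choice of equilibria, whose existence we prove for bounded running costs. If the running cost is smooth and has zero derivative at the stationary density, counts taken from neighbouring stationary states give a H\"older estimate for it near that density.
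\end{abstract}

\section{Introduction}

\subsection{Mathematical Setup}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LasryLions} and by Huang, Malham\'e and Caines \cite{HMC}, describe equilibria among a large number of small rational agents. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected domain with smooth boundary $\Sigma$, and put $Q=\Omega\times(0,T)$ and $\Gamma=\Sigma\times(0,T)$. We consider the system
\begin{equation}\label{mfg}
\begin{cases}
-\partial_tu-\Delta u+[\nabla u]^TA(x)\nabla u=F(x,m)&\text{in }Q,\\
\partial_tm-\Delta m-2\nabla\cdot(mA(x)\nabla u)=0&\text{in }Q,\\
u(\cdot,T)=u_0,\quad m(\cdot,0)=m_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $m$ is the population density and $u$ is the value function. An agent who chooses the drift $\beta$ pays $\frac14\beta^TA^{-1}\beta+F(x,m)$ per unit time, and pays $u|_\Gamma$ on leaving. The pair $U=(u_0,m_0)$ is a stationary state:
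\begin{equation}\label{stat}
-\Delta u_0+[\nabla u_0]^TA\nabla u_0=F(x,m_0),\qquad \Delta m_0+2\nabla\cdot(m_0A\nabla u_0)=0\quad\text{in }\Omega.
\end{equation}
The observer has access only to $\Sigma$, and $U$, $F$ and $A$ are unknown in the interior.

Liu and Lo \cite{LL} take $A=\kappa g$ with $g$ known, and impose
\begin{equation}\label{small}
u=u_0+b,\qquad m=m_0+h\qquad\text{on }\Gamma
\end{equation}
with $b$ and $h$ small. Their theorem states that the resulting Cauchy data determine $(U,F,A)$, provided that $U$ is stable, the Hamiltonian is non-degenerate at $U$, and $F$ is analytic in the density and vanishes to second order at $m_0$. They advise keeping the perturbations small, because large ones might destabilize the dynamics. This raises the question studied here:
\begin{quote}
\emph{How does the size of the perturbation affect the accuracy with which the stationary state can be decoded?}
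\end{quote}

We find that accuracy requires large perturbations. If $b$ and $h$ range over any fixed bounded set in $C^3$, the problem is exponentially unstable. Suppose instead that the observer closes the entrances and announces at time $0$ a reward $\frac\lambda4\tau(y)^2$ for leaving through $y\in\Sigma$ at about time $1/\lambda$. Reaching $y$ from $x$ in that time costs about $\frac\lambda4d(x,y)^2$, where $d$ is the distance of the metric $A^{-1}$. For large $\lambda$, noise and interaction hardly matter, and the agents who accept are those in
\begin{equation}\label{M}
M(\tau)=\{x\in\Ob:\ d(x,y)\le\tau(y)\text{ for some }y\in\Sigma\}.
\end{equation}
The number of departures therefore approximates $\int_{M(\tau)}m_0$. We prove that, if these numbers differ by at most $\delta$ for two games satisfying the a priori bounds of Definition \ref{adm}, with the same $g$ and the same $u_0|_\Sigma$, then
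\begin{equation}\label{formal}
\|A_1-A_2\|_{C^2}+\|U_1-U_2\|_{C^2}\le C(\delta+\lambda^{-1})^\theta .
\end{equation}
Only the input is large. Each measurement is one number between $0$ and the total population, and $\delta$ is its absolute error.

\subsection{Technical Developments and Discussion}

Uniqueness theorems for inverse MFG problems mostly rest on linearization about a reference state; see \cite{LMZ,LZ,DLZ}, and \cite{LLZ,LL} for unknown stationary states. Carleman estimates give H\"older or Lipschitz stability for the state when the coefficients are known, and for coefficients or sources when interior data at a fixed time are available \cite{KLL,ILY,Klibanov}. Xu, Yin and Liu \cite{XYL} reconstruct a spatial cost numerically from the arrival profiles of a population. Large boundary data have been used for other nonlinear equations, for instance by Lin \cite{Lin} for the infinity Laplacian. Ren's survey \cite{Ren} notes that much less is known for large data than for small data. To our knowledge, \eqref{formal} is the first H\"older estimate for an unknown MFG Hamiltonian and state from lateral measurements alone.

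The proof has an analytic part and a geometric part. The analytic part is a small-noise limit of a control problem, a classical subject \cite{FS}. The difficulty is that the reward drives the density to large values, where $F$ may be large and equilibria need not be unique. We compare the whole population with a competing strategy whose density is under control. This requires no estimate on the equilibrium itself.

The geometric part borrows from the boundary control method for the wave equation \cite{BK,KKLbook}, in which the sets \eqref{M} are called domains of influence. Oksanen \cite{Oksanen} showed that their volumes determine a simple manifold. The use of differences of such sets to isolate a point also comes from that method; see \cite{dHKO}. Kurylev showed that the boundary distance functions determine a manifold up to isometry (see \cite{KKLbook}), and Katsuda, Kurylev and Lassas \cite{KKL} proved a H\"older estimate in the Gromov--Hausdorff distance. We use the same distance coordinates, and combine them with a quantitative form of the conformal rigidity used by Lionheart \cite{Lionheart} to estimate $\kappa$ itself. For waves in a general geometry, the volumes are obtained by unique continuation, which leads to the double logarithmic estimate of \cite{BILL}. In the game they are measured directly.

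Exponential instability is usually proved by entropy counting, following Mandache \cite{Mandache}; see also \cite{KRS}. To treat the full nonlinear data we use instead two explicit oscillating coefficients that differ by a phase shift. The resulting exponential smallness is of the kind familiar from averaging theory \cite{Neishtadt}.

Section \ref{sec:pre} states the results, and Section \ref{sec:well} treats the forward problems. Section \ref{sec:large} identifies the limit of the counts. The main theorems are proved in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:pre}

\subsection{Admissible class}

Fix a smooth field $g$ of positive definite symmetric matrices on $\Ob$, and numbers $K\ge1$, $p\ge0$, $\alpha\in(0,1)$ and $q>n+2$.

\begin{definition}\label{adm}
A game $(U,F,A)$ is admissible if
\begin{enumerate}[label=(\roman*)]
\item $A=\kappa g$, where $\kappa\ge1/K$ and $\|\kappa\|_{C^4(\Ob)}\le K$;
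\item $F$ is continuous on $\Ob\times[0,\infty)$, and $-K\le F(x,z)\le K(1+z)^p$;
\item $U$ solves \eqref{stat}, $m_0\ge1/K$, and $u_0,m_0$ have norm at most $K$ in $C^{2+\alpha}(\Ob)$.
\end{enumerate}
It is strongly admissible if also $\|F\|_{C^3(\Ob\times[0,2K])}\le K$ and $\partial_zF(x,m_0(x))=0$ in $\Omega$.
\end{definition}

Write $G=A^{-1}$ and $G_0=g^{-1}$. Let $d(x,x')$ be the least $G$-length of a path from $x$ to $x'$ in $\Ob$. Fix $L$ so that $d(x,x')\le L|x-x'|$ and $d\le L-1$ for all admissible $A$. Unless otherwise indicated, $C,c>0$ depend only on $\Omega,T,g,K,p,\alpha,L$ and the fixed cutoffs.

Let $\mathcal T$ be the set of $L$-Lipschitz functions $\tau:\R^n\to[0,L]$. Denote by $\tau_\lambda\in\mathcal T$ the standard mollification of $\tau$ at scale $1/\lambda$. Fix a smooth $\chi\ge0$, supported in $[\frac12,2]$, with $s\chi(s)\le1$ and $\chi(1)=1$. For $\lambda\ge\lambda_0:=\max(1,3/T)$ and $\tau\in\mathcal T$, impose
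\begin{equation}\label{offer}
u(y,t)=u_0(y)-\frac\lambda4\tau_\lambda(y)^2\chi(\lambda t),\qquad m(y,t)=0\qquad\text{on }\Gamma.
\end{equation}

\begin{definition}
An equilibrium is a solution of \eqref{mfg} and \eqref{offer} with $u\in W^{2,1}_q(Q)$ and $0\le m\in L^\infty(Q)\cap L^2(0,T;H^1_0(\Omega))$, the equation for $m$ holding weakly. Its count is
\[
\N(\lambda,\tau)=\int_\Omega\big(m_0(x)-m(x,2/\lambda)\big)\,dx .
\]
\end{definition}

The count is the total outward flux through $\Sigma\times(0,2/\lambda)$, so it is a function of the lateral Cauchy data. We say that two games are \emph{$\delta$-close at amplitude $\lambda$} if, for each $\tau\in\mathcal T$, they have equilibria whose counts differ by at most $\delta$. The equilibria may be selected arbitrarily for each $\tau$.

\subsection{Main stability results}

\begin{theorem}\label{thmA}
There are $\theta=\theta(n,p,\alpha)>0$ and $C$ with the following property. Let $(U_i,F_i,A_i)$, $i=1,2$, be admissible games with $u_{0,1}=u_{0,2}$ on $\Sigma$. If they are $\delta$-close at some amplitude $\lambda\ge\lambda_0$, then
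\begin{equation}\label{main}
\|A_1-A_2\|_{C^2(\Ob)}+\|U_1-U_2\|_{C^2(\Ob)}+\|F_1(\cdot,m_{0,1})-F_2(\cdot,m_{0,2})\|_{\infty}\le C(\delta+\lambda^{-1})^\theta.
\end{equation}
Conversely, for all $\lambda\ge\lambda_0$ and $\tau\in\mathcal T$, any counts of two admissible games satisfy
\begin{equation}\label{converse}
|\N_1(\lambda,\tau)-\N_2(\lambda,\tau)|\le C\big(\|A_1-A_2\|_\infty+\|m_{0,1}-m_{0,2}\|_\infty+\lambda^{-1}\big)^\theta.
\end{equation}
\end{theorem}

For $\lambda\ge1/\delta$ the error in \eqref{main} is $O(\delta^\theta)$. Estimate \eqref{converse} shows that this stability does not come from measuring the data in too strong a topology. The state need not be stable, $\nabla u_0$ may vanish identically, and $G$ may have conjugate points and trapped geodesics.

To determine $F$ off the graph of $m_0$, we start the experiments from neighbouring stationary states. For a strongly admissible game and $|\sigma|\le\sigma_0$, Lemma \ref{family} gives a stationary state $U^\sigma$ near $U$ with boundary values $(u_0,(1+\sigma)m_0)$.

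\begin{theorem}\label{thmB}
Let $(U_i,F_i,A_i)$, $i=1,2$, be strongly admissible, with $u_{0,1}=u_{0,2}$ on $\Sigma$. Suppose that for every $|\sigma|\le\sigma_0$ the games $(U_i^\sigma,F_i,A_i)$ are $\delta$-close at amplitude $\lambda\ge\lambda_0$. Then
\[
|F_1(x,z)-F_2(x,z)|\le C(\delta+\lambda^{-1})^\theta\qquad\text{for }x\in\Ob,\ |z-m_{0,1}(x)|\le c.
\]
\end{theorem}

No H\"older estimate is possible with bounded perturbations, even for the running cost $F=0$, which is allowed in \cite{LL}.

\begin{theorem}\label{thmC}
Let $g=I$ and let $K$ be large enough. For every large integer $k$ there are admissible games $(U_\pm,0,\kappa_\pm I)$, with $\kappa_\pm$ smooth, $U_+=U_-$ on $\Sigma$ and $\nabla u_{0,\pm}$ nowhere zero, such that each of
\[
\|\kappa_+-\kappa_-\|_\infty,\qquad\|u_{0,+}-u_{0,-}\|_{C^2},\qquad\|m_{0,+}-m_{0,-}\|_{C^2}
\]
is at least $ck^{-4}$. For every $R$ there are $C_R,c_R,k_R>0$ such that, for $k\ge k_R$:
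\begin{enumerate}[label=(\alph*)]
\item for all $b,h\in C_c^\infty(\Gamma)$ of $C^3$ norm at most $R$, the Cauchy data $(u,\nabla u,m,\nabla m)|_\Gamma$ of \eqref{mfg}, \eqref{small} for the two games differ by at most $C_Re^{-c_R\sqrt k}$ in the supremum norm;
\item the two games are $C_Re^{-c_R\sqrt k}$-close at every amplitude $\lambda\in[\lambda_0,R]$.
\end{enumerate}
In particular, these data admit no modulus of stability $C|\log\delta|^{-\gamma}$ with $\gamma>8$.
\end{theorem}

\begin{remark}
We prove that equilibria exist when $F$ is bounded. For unbounded $F$, their existence is part of the hypothesis of $\delta$-closeness. The experiments use the whole boundary and infinitely many profiles $\tau$. We have not tried to optimize $\theta$.
\end{remark}

\section{Well-posedness of the forward problems}\label{sec:well}

\begin{lemma}
If the game is admissible and $F$ is bounded, an equilibrium exists for all $\lambda\ge\lambda_0$ and $\tau\in\mathcal T$.
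\end{lemma}

\begin{proof}
Given $0\le\bar m\in L^2(Q)$, consider the equation for $u$ with right-hand side $F(x,\bar m)$. The lateral and final data are compatible, since the reward vanishes near $t=T$. The standard estimates for equations with quadratic gradient growth \cite[Chapters IV, V]{LSU} give a unique solution in $W^{2,1}_q(Q)$, bounded independently of $\bar m$. In particular $\nabla u$ is bounded.

The equation for $m$ then has a unique weak solution, which is nonnegative and bounded \cite[Chapter III]{LSU}. It lies in a fixed bounded subset of $L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})$, and hence in a fixed compact subset of $L^2(Q)$. Compactness and uniqueness show that $\bar m\mapsto m$ is continuous. Schauder's theorem gives a fixed point.
\end{proof}

\begin{lemma}\label{family}
There is $\sigma_0>0$ such that every strongly admissible game has a continuous family of stationary states $U^\sigma=(u_0^\sigma,m_0^\sigma)$, $|\sigma|\le\sigma_0$, with boundary values $(u_0,(1+\sigma)m_0)$ and
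\[
\|U^\sigma-(u_0,(1+\sigma)m_0)\|_{C^{2+\alpha}}\le C\sigma^2.
\]
Each $U^\sigma$ is the only such state near $U$, and satisfies Definition \ref{adm}(iii) with $2K$ in place of $K$.
\end{lemma}

\begin{proof}
Since $\partial_zF(x,m_0)=0$, the pair $(u_0,(1+\sigma)m_0)$ solves \eqref{stat} up to $O(\sigma^2)$ in $C^\alpha$. Up to sign, the linearization of \eqref{stat} at $U$ is
\[
(v,\rho)\mapsto\big(\mathcal Pv,\ \mathcal P^*\rho-2\nabla\cdot(m_0A\nabla v)\big),\qquad\mathcal P=-\Delta+2A\nabla u_0\cdot\nabla.
\]
Neither $\mathcal P$ nor $\varphi\mapsto\mathcal P^*(m_0\varphi)$ has a term of order zero. By the maximum principle and the Schauder estimates, this triangular operator with zero Dirichlet data has a uniformly bounded inverse from $C^\alpha$ to $C^{2+\alpha}$. The $C^3$ bound on $F$ makes the derivative of the system Lipschitz near $U$. The contraction principle now gives the assertions.
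\end{proof}

\section{Large amplitude asymptotics}\label{sec:large}

\subsection{Domains of influence}

For $\tau\in C(\Sigma)$ put
\[
f_\tau(x)=\min_{y\in\Sigma}\big(d(x,y)-\tau(y)\big),\qquad\text{so that}\qquad M(\tau)=\{f_\tau\le0\}.
\]
Oksanen \cite{Oksanen} proved that $\{f_\tau=0\}$ is a null set. We need a uniform version.

\begin{lemma}\label{level}
For all $\tau\in C(\Sigma)$ and $\rho>0$, the set $\{|f_\tau|\le\rho\}$ has volume at most $C\sqrt\rho$.
\end{lemma}

\begin{proof}
We may assume $\rho$ is small. The function $f=f_\tau$ is $1$-Lipschitz for $d$, and decreases at unit rate along a shortest path to a minimizing $y$. Hence $\nabla f\cdot A\nabla f=1$ almost everywhere.

Let $\Omega'=\{x\in\Omega:\operatorname{dist}(x,\Sigma)>\sqrt\rho\}$. For $x\in\Omega'$, take the point $x'$ at distance $c\sqrt\rho$ from $x$ along such a path. Then $f\le f(x')+d(\cdot,x')$, with equality at $x$, and the right side has Hessian at most $C/\sqrt\rho$ near $x$. So $f$ is semiconcave in $\Omega'$ with this constant, and $\nabla\cdot(A\nabla f)\le C/\sqrt\rho$ there as a distribution.

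Choose $\zeta\in C_c^\infty(\Omega')$ with $0\le\zeta\le1$, $\int_\Omega(1-\zeta)\le C\sqrt\rho$ and $\int|\nabla\zeta|\le C$. Let $\psi$ decrease linearly from $1$ to $0$ on $[-2\rho,2\rho]$ and be constant on either side. Testing with $\zeta\psi(f)$ gives
\[
\frac1{4\rho}\int_{\{|f|<2\rho\}}\zeta\le\frac C{\sqrt\rho}+C\int|\nabla\zeta|,
\]
which proves the lemma.
\end{proof}

\subsection{The limit of the counts}

\begin{proposition}\label{count}
Let $\theta_0=1/(5np+15)$. Every equilibrium of an admissible game satisfies
\[
\Big|\N(\lambda,\tau)-\int_{M(\tau)}m_0\,dx\Big|\le C\lambda^{-\theta_0}\qquad(\lambda\ge\lambda_0,\ \tau\in\mathcal T).
\]
\end{proposition}

\begin{proof}
Set $\eta=\lambda^{-1/(np+3)}$, which we may assume to be small. The deterministic cost of accepting the offer, divided by $\lambda$, is
\begin{equation}\label{w}
w(x)=\min_{y\in\Sigma,\ 1/2\le s\le2}\Big(\frac{d(x,y)^2}{4s}-\frac14\tau_\lambda(y)^2\chi(s)\Big).
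\end{equation}
This function is uniformly bounded and uniformly Lipschitz. Let $f=f_{\tau_\lambda}$. Using $s\chi(s)\le1$ in the first case, and $s=1$ in the second, we obtain
\begin{equation}\label{wf}
w\ge f^2/8\ \text{ where }f\ge0,\qquad w\le-f^2/4\ \text{ where }f\le0.
\end{equation}

By \emph{depth} we mean the signed Euclidean distance to $\Sigma$, positive inside. Let $V$ be a smooth compactly supported vector field with $|V|\le1$, equal to the gradient of the depth near $\Sigma$. The map $P(x)=x+4\eta V(x)$ sends points of depth at least $-\eta$ into $\Omega$, and sends $\Ob$ to points of depth at least $4\eta$. Also $DP=I+O(\eta)$.

\medskip\noindent\emph{Step 1: optimality.} Let $X_0$ have law proportional to $m_0$, and let $W$ be an independent Brownian motion. Write $\E$ for expectation multiplied by $\int_\Omega m_0$. In the time variable $s=\lambda t$, a bounded adapted control $a$, which represents the drift $\lambda a$, produces the path
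\[
X_s=X_0+\int_0^sa\,ds'+Z_s,\qquad Z_s=\sqrt2\,W_{s/\lambda}.
\]
Set $a=0$ after time $\lambda T$, let $S$ be the exit time from $\Omega$, and put
\[
J=\int_0^{S}\frac14|a|^2_{G(X_s)}\,ds-\frac14\tau_\lambda(X_S)^2\chi(S).
\]
Let $\tilde m(\cdot,t)$ be the density of the agents who have not left by time $s=\lambda t$. The It\^o--Krylov formula for $u\in W^{2,1}_q$ \cite[\S2.10]{Krylov} and completion of the square give
\[
\int_\Omega u(\cdot,0)\,m_0\le\lambda\,\E J+\int_QF(x,m)\,\tilde m+\E\,u_0(X_{S\wedge\lambda T}).
\]
Equality holds for the feedback $\lambda a=-2A\nabla u$. For this feedback $\tilde m=m$, by uniqueness for the Fokker--Planck equation with bounded drift. Denote its cost and exit time by $J^*$ and $S^*$, so that $\N=\E\one_{\{S^*\le2\}}$.

Suppose that another control has $\tilde m\le B$, with $B\ge1$. Separating the cases $m\ge\tilde m$ and $m<\tilde m$, we see that
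\[
F(x,m)(\tilde m-m)\le Km+K(1+B)^p\tilde m.
\]
Both densities have mass at most $\int_\Omega m_0$ at each time. Therefore
\begin{equation}\label{compare}
\E J^*\le\E J+C\lambda^{-1}B^p.
\end{equation}
Finally, let $\mathcal G=\{\sup_{s\le3}|Z_s|\le\eta\}$. Doob's inequality gives $\E\one_{\mathcal G^c}\le C\lambda^{-1}\eta^{-2}\le C\eta$.

\medskip\noindent\emph{Step 2: a competing strategy.} Partition $\Omega$ into at most $C\eta^{-n}$ Borel cells of diameter at most $\eta$, and choose a point $x_j$ in each. All agents who start in one cell will use the same deterministic control. Each cell then contributes at most $\sup m_0$ to the density, so $\tilde m\le C\eta^{-n}$.

If $w(x_j)\ge0$, or if $x_j$ has depth less than $8\eta$, use $a=0$. Then $J\le0$. The cells of the second kind have total mass $O(\eta)$.

For any other cell, let $(y,s_j)$ attain the minimum in \eqref{w} at $x_j$, and let $\gamma$ be a shortest path from $x_j$ to $y$. Define a reference path as follows. During $[0,s_j]$ it runs at constant $G$-speed along the segment from $x_j$ to $P(x_j)$ and then along $P\circ\gamma$. This part has length at most $d(x_j,y)+C\eta$ and depth at least $4\eta$. During $[s_j,s_j+\eta]$ it moves uniformly from $y+4\eta V(y)$ to $y-4\eta V(y)$, and then it stops. Let $a$ be its velocity.

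On $\mathcal G$, the agent stays within $2\eta$ of the reference path. Hence $S\in[s_j,s_j+\eta]$ and $|X_S-y|\le6\eta$, so $J\le w(x_j)+C\eta$. Off $\mathcal G$ we have $J\le C$. Since $\lambda^{-1}\eta^{-np}\le\eta$, inequality \eqref{compare} yields
\begin{equation}\label{upper}
\E J^*\le\E\min(w(X_0),0)+C\eta.
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound.} Consider an equilibrium path on $\mathcal G$ with $S^*\le2$. The absolutely continuous path $P(X_s-Z_s)$, $0\le s\le S^*$, lies in $\Omega$ and stays within $5\eta$ of $X_s$. Its speed is at most $(1+C\eta)|a|_{G(X_s)}$. Thus
\[
\int_0^{S^*}|a|_{G(X_s)}\,ds\ge d(X_0,X_{S^*})-C\eta.
\]
Put $s=\max(S^*,\frac12)$, so that $\chi(s)=\chi(S^*)$. The Cauchy--Schwarz inequality and \eqref{w}, with this $s$, give $J^*\ge w(X_0)-C\eta$. If $S^*>2$, then $J^*\ge0$, and in all cases $J^*\ge-C$. Together with \eqref{upper}, this gives
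\[
\E\big[w(X_0)\one_{\{S^*\le2\}}-\min(w(X_0),0)\big]\le C\eta.
\]
The integrand equals $|w(X_0)|\,|\one_{\{S^*\le2\}}-\one_{\{w(X_0)\le0\}}|$. By \eqref{wf} and Lemma \ref{level}, for every $\rho>0$,
\[
\Big|\N-\int_{M(\tau_\lambda)}m_0\Big|\le C\sqrt\rho+C\eta\rho^{-2}.
\]
The choice $\rho=\eta^{2/5}$ gives the bound $C\eta^{1/5}=C\lambda^{-\theta_0}$. Since $|\tau-\tau_\lambda|\le L/\lambda$, Lemma \ref{level} allows us to replace $M(\tau_\lambda)$ by $M(\tau)$ with an error $C\lambda^{-1/2}$.
\end{proof}

\section{Proof of Main Theorems}\label{sec:proof}

We begin with two geometric results. Extend $G_0$ smoothly to a metric on $\R^n$ that is Euclidean outside a compact set. Extend $\log\kappa$ with a uniform $C^4$ bound and fixed compact support. Let $\tilde d$ be the distance of the extended metric $G=\kappa^{-1}G_0$.

For $x\in\Ob$, let $r_x=d(x,\cdot)|_\Sigma$ be its boundary distance function. For $r\in C(\Sigma)$, $y_*\in\Sigma$ and $\eps>0$, define
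\[
D(r,y_*,\eps)=\{x\in\Ob:\ r_x>r-\eps\text{ on }\Sigma,\quad r_x(y_*)\le r(y_*)+\eps\}.
\]

\begin{lemma}\label{cap}
Let $x\in\Ob$, $y_*\in\Sigma$ and $0<\eps\le1$. Then $D(r_x,y_*,\eps)$ has volume at least $c\eps^n$. If $y_*$ minimizes $r_x$, then this set lies within distance $C\sqrt\eps$ of $x$.
\end{lemma}

\begin{proof}
The set contains $\{x':d(x,x')<\eps\}$, which gives the first claim. For the second, put $\ell=r_x(y_*)$ and take $x'\in D(r_x,y_*,\eps)$. Let $\gamma(t)=\exp_{y_*}(tv)$, $0\le t\le1$, be a $\tilde d$-minimizing geodesic to $x'$. We measure vectors with $G(y_*)$.

Every $y\notin\Omega$ satisfies $\tilde d(x',y)\ge\min r_{x'}\ge\ell-\eps$. In particular $\big||v|-\ell\big|\le\eps$. Expanding the energy of the path $\gamma(t)+(1-t)(y-y_*)$ gives, for $|y-y_*|\le C$,
\[
\tilde d(x',y)^2\le|v|^2-2\langle v,y-y_*\rangle+C|y-y_*|^2.
\]
Hence $\langle v,y-y_*\rangle\le C\eps+C|y-y_*|^2$ for such $y\notin\Omega$.

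Let $\nu$ be the inner unit normal at $y_*$. For each unit vector $e$ with $\langle e,\nu\rangle\le0$ there is $y\notin\Omega$ with $y=y_*+\sqrt\eps\,e+O(\eps)$. So $\langle v,e\rangle\le C\sqrt\eps$ for all these $e$. This says that $v$ is within $C\sqrt\eps$ of the ray spanned by $\nu$, and therefore $|v-\ell\nu|\le C\sqrt\eps$. Since $x=\exp_{y_*}(\ell\nu)$ and the exponential map is uniformly Lipschitz on bounded sets, the claim follows.
\end{proof}

We shall use the following classical fact.
\begin{itemize}
\item[(R)] A $C^1$ conformal diffeomorphism of a connected smooth Riemannian manifold of dimension $n\ge2$ that is the identity on a nonempty open set is the identity.
\end{itemize}
For $n=2$ such a map is holomorphic in isothermal coordinates. For $n\ge3$ it is smooth \cite{LS}, and it is determined by its $2$-jet at a point \cite{Kobayashi}.

Let $\mathcal Sv$ be the trace-free part of the Lie derivative $\mathcal L_vG_0$. Fact (R) implies the Korn inequality
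\begin{equation}\label{korn}
\|v\|_{H^1(\Omega)}\le C\|\mathcal Sv\|_{L^2(\Omega)}+C\|v\|_{H^{1/2}(\Sigma)}.
\end{equation}
Indeed, after subtracting an extension of the trace we may take $v\in H^1_0$. Integration by parts in the metric $G_0$ gives
\[
\int|\mathcal Sv|^2=\int\Big(2|\nabla v|^2+\big(2-\tfrac4n\big)(\operatorname{div}v)^2-2\operatorname{Ric}(v,v)\Big).
\]
By Rellich's theorem it remains to show that $\mathcal Sv=0$ implies $v=0$. The extension of such a $v$ by zero is a compactly supported conformal Killing field on $\R^n$, which is smooth by ellipticity. Its flow is trivial by (R).

\begin{proposition}\label{geom}
Let $A_1,A_2$ satisfy Definition \ref{adm}(i), and let $\mathcal R_i=\{r^i_x:x\in\Ob\}$. If the Hausdorff distance between $\mathcal R_1$ and $\mathcal R_2$ in $C(\Sigma)$ is at most $\eps$, then $\|\kappa_1-\kappa_2\|_{L^2(\Omega)}\le C\sqrt\eps$.
\end{proposition}

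\begin{proof}
Otherwise there are pairs $\kappa_{1,j},\kappa_{2,j}$ satisfying the hypothesis with some $\eps_j>0$, and
\begin{equation}\label{contra}
\|\kappa_{1,j}-\kappa_{2,j}\|_{L^2}>j\sqrt{\eps_j}.
\end{equation}
Then $\eps_j\to0$. Along a subsequence, the extended metrics $G_{i,j}$ converge in $C^3$ to metrics $G_i$ conformal to $G_0$. In the rest of this proof, objects without the index $j$ refer to these limits. Constants may depend on the sequence, but not on $j$.

The two limits have the same set of boundary distance functions. The map $x\mapsto r^i_x$ is continuous and injective, because $x=\exp_{y_*}(r^i_x(y_*)\nu)$ for any minimum point $y_*$ of $r_x^i$. Hence $r^2_{\Phi(x)}=r^1_x$ defines a homeomorphism $\Phi$ of $\Ob$, which fixes $\Sigma$ pointwise. Choose points $\Phi_j(x)\in\Ob$ with
\[
\|r^{2,j}_{\Phi_j(x)}-r^{1,j}_x\|_\infty\le\eps_j.
\]
By compactness $\Phi_j\to\Phi$ uniformly. Also $|\Phi_j(y)-y|\le C\eps_j$ for $y\in\Sigma$, since $r^{1,j}_y(y)=0$.

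\medskip\noindent\emph{Step 1: local solutions of the eikonal equation.} Fix $x_1\in\Ob$ and put $x_2=\Phi(x_1)$. We construct a family of $1$-Lipschitz functionals $\Lambda$ on $C(\Sigma)$ with the following properties for $i=1,2$.
\begin{enumerate}[label=(\alph*)]
\item For each $\Lambda$ and large $j$, there are functions $f_{i,j}$ on a fixed ball about $x_i$ that equal $\Lambda(r^{i,j}_x)$ at the points $x\in\Ob$ of the ball. They satisfy $|df_{i,j}|_{G_{i,j}}=1$ and converge in $C^2$ to a function $f_i$.
\item As $\Lambda$ varies, $df_i(x_i)$ covers a nonempty open subset of the unit cosphere of $G_i$.
\end{enumerate}

Suppose first that $x_1\in\Omega$, and let $y_*$ minimize $r^1_{x_1}=r^2_{x_2}$. The normal geodesic from $x_i$ to $y_*$ remains $\tilde d_i$-minimizing when prolonged slightly beyond $y_*$, because every competitor must cross $\Sigma$. It is therefore the unique minimizer from $x_i$ to $y_*$, and its endpoints are not conjugate. For endpoints near $(x_i,y_*)$ and large $j$, all $G_{i,j}$-minimizers are close to this geodesic. The exponential maps converge in $C^2$, so the inverse function theorem shows that these minimizers are unique and that $\tilde d_{i,j}\to\tilde d_i$ in $C^2$ near $(x_i,y_*)$. By transversality, those ending on $\Sigma$ stay in $\Ob$.

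Thus the functionals $\Lambda(r)=r(y)$, with $y\in\Sigma$ near $y_*$, satisfy (a). They satisfy (b) because each geodesic leaving $x_i$ in a nearby direction meets $\Sigma$ near $y_*$ and is the minimizer to that point.

Suppose next that $x_1=x_2\in\Sigma$. For small $\xi\in\R^n$ take $\Lambda(r)=\min_{y\in\Sigma}(r(y)+\xi\cdot y)$. In a fixed two-sided collar of $\Sigma$, the method of characteristics gives a solution of $|df_{i,j}|_{G_{i,j}}=1$ that equals $\xi\cdot y$ on $\Sigma$ and increases inward. These solutions converge in $C^2$. For $x\in\Ob$ near $x_1$, following the characteristic through $x$ gives $f_{i,j}(x)\ge\Lambda(r^{i,j}_x)$. Conversely, since $\xi$ is small, a point $y$ attaining $\Lambda(r_x^{i,j})$ satisfies $d_{i,j}(x,y)\le C|x-x_1|$. A shortest path to $y$ thus stays in the collar, and the eikonal equation gives the reverse inequality. This proves (a). Property (b) holds because the tangential part of $df_i(x_i)$ is that of $\xi$.

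\medskip\noindent\emph{Step 2: a smooth approximate isometry.} By (b), choose $n$ functionals for which the covectors $df_2(x_2)$ are independent. Let $Y_{i,j}$ be the $\R^n$-valued map formed by the corresponding functions $f_{i,j}$. For large $j$, the map $Y_{2,j}$ is a diffeomorphism on a fixed neighbourhood of $x_2$, with inverse bounded in $C^2$. Near $x_1$ in $\Ob$ we have $Y_{2,j}\circ\Phi_j=Y_{1,j}+O(\eps_j)$. So $Y_{2,j}^{-1}\circ Y_{1,j}$ is bounded in $C^2$ and is within $C\eps_j$ of $\Phi_j$ there. A fixed finite partition of unity combines these local maps into $\Psi_j:\Ob\to\R^n$ with
\[
\|\Psi_j\|_{C^2}\le C,\qquad|\Psi_j-\Phi_j|\le C\eps_j.
\]

For any functional from Step 1, the function $f_{2,j}\circ\Psi_j-f_{1,j}$ is $O(\eps_j)$ and bounded in $C^2$ near $x_1$ in $\Ob$. By interpolation,
\[
\Psi_j^*df_{2,j}=df_{1,j}+O(\sqrt{\eps_j})
\]
on a smaller neighbourhood. By (b), finitely many of the tensors $df_1\otimes df_1$ span the symmetric matrices at $x_1$, and hence nearby. In particular these covectors span $\R^n$, so $D\Psi_j$ has a bounded inverse. Each of the corresponding $df_{1,j}$ has length $1$ for $G_{1,j}$ and length $1+O(\sqrt{\eps_j})$ for $\Psi_j^*G_{2,j}$. These lengths determine the metrics. Covering $\Ob$ by finitely many such neighbourhoods, we obtain
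\begin{equation}\label{iso}
\Psi_j^*G_{2,j}=G_{1,j}+O(\sqrt{\eps_j})\quad\text{on }\Ob.
\end{equation}

\medskip\noindent\emph{Step 3: conformal rigidity.} The maps $\Psi_j$ converge to $\Phi$ in $C^1$. By \eqref{iso}, $\Phi$ is a conformal diffeomorphism of $(\Ob,G_0)$. On $\Sigma$, its differential is conformal, fixes the tangent hyperplane and preserves the inner side. As $n\ge2$, this forces $D\Phi=I$ there. Extending $\Phi$ by the identity gives a $C^1$ conformal diffeomorphism of $(\R^n,G_0)$. By (R), $\Phi$ is the identity.

Thus $v_j=\Psi_j-\mathrm{id}$ tends to zero in $C^1$, and \eqref{iso} becomes
\begin{equation}\label{lin}
\Big(\frac{\kappa_{2,j}\circ\Psi_j}{\kappa_{1,j}}-1\Big)G_0=\mathcal L_{v_j}G_0+O\big(\sqrt{\eps_j}+|v_j|^2+|Dv_j|^2\big).
\end{equation}
Taking trace-free parts gives $\|\mathcal Sv_j\|_{L^2}\le C\sqrt{\eps_j}+o(1)\|v_j\|_{H^1}$. On $\Sigma$ we have $|v_j|\le C\eps_j$, so $\|v_j\|_{C^1(\Sigma)}\le C\sqrt{\eps_j}$ by interpolation. Now \eqref{korn} gives $\|v_j\|_{H^1}\le C\sqrt{\eps_j}$. Inserting this in \eqref{lin} yields $\|\kappa_{1,j}-\kappa_{2,j}\|_{L^2}\le C\sqrt{\eps_j}$, contrary to \eqref{contra}.
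\end{proof}

\subsection{Recovery of Stationary Solution and Hamiltonian}

\begin{proof}[Proof of Theorem \ref{thmA}]
Write $\mu_i=m_{0,i}\,dx$ and $\delta'=\delta+C\lambda^{-\theta_0}$. In proving \eqref{main} we may assume that $\delta'$ is small. By Proposition \ref{count},
\begin{equation}\label{vol}
|\mu_1(M_1(\tau))-\mu_2(M_2(\tau))|\le\delta'
\end{equation}
for $\tau\in\mathcal T$. This extends to every $L$-Lipschitz $\tau:\Sigma\to(-\infty,L]$. Indeed, $\max(\tau,0)$ has an extension in $\mathcal T$, and replacing $\tau$ by it adds only the null set $\Sigma$ to $M_i(\tau)$.

Let $r\in\mathcal R_1\cup\mathcal R_2$, $y_*\in\Sigma$ and $0<\eps\le1$. Put
\[
\tau=r-\eps,\qquad\tau'=\max\big(\tau,\ r(y_*)+\eps-L|\cdot-y_*|\big).
\]
All the functions $r^i_x$ are $L$-Lipschitz, so $D_i(r,y_*,\eps)=M_i(\tau')\setminus M_i(\tau)$. Hence
\begin{equation}\label{capvol}
|\mu_1(D_1(r,y_*,\eps))-\mu_2(D_2(r,y_*,\eps))|\le2\delta'.
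\end{equation}

\medskip\noindent\emph{The Hamiltonian.} Take $\eps=C(\delta')^{1/n}$ with $C$ large. By Lemma \ref{cap}, one of the two sets in \eqref{capvol} has mass greater than $2\delta'$, so both are nonempty. Given $x\in\Ob$, let $y_*$ minimize $r^1_x$, and choose in turn
\[
x'\in D_2(r^1_x,y_*,\eps),\qquad x''\in D_1(r^2_{x'},y_*,\eps).
\]
Then $x''\in D_1(r^1_x,y_*,2\eps)$, so $|x''-x|\le C\sqrt\eps$ by Lemma \ref{cap}. Consequently
\[
r^1_x-\eps<r^2_{x'}<r^1_{x''}+\eps\le r^1_x+C\sqrt\eps\quad\text{on }\Sigma.
\]
By symmetry, the Hausdorff distance between $\mathcal R_1$ and $\mathcal R_2$ is at most $C(\delta')^{1/(2n)}$. Proposition \ref{geom} gives
\[
\|\kappa_1-\kappa_2\|_{L^2}\le C(\delta')^{1/(4n)}.
\]
Interpolation with the $C^4$ bound controls $\|\kappa_1-\kappa_2\|_{C^2}$ by a positive power of $\delta'$.

\medskip\noindent\emph{The density.} Put $\omega=\|\kappa_1-\kappa_2\|_\infty$. Then $|d_1-d_2|\le C\omega$, and Lemma \ref{level} gives
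\begin{equation}\label{symdiff}
|M_1(\tau)\,\triangle\,M_2(\tau)|\le C\sqrt\omega\qquad\text{for all }\tau.
\end{equation}
Together with Proposition \ref{count}, this already proves \eqref{converse}.

Now let $D=D_1(r^1_x,y_*,\eps)$, where $y_*$ minimizes $r^1_x$ and $\eps\in(0,1]$ is arbitrary. By \eqref{capvol} and \eqref{symdiff}, $|\mu_1(D)-\mu_2(D)|\le C(\delta'+\sqrt\omega)$. Divide by the volume of $D$, and use Lemma \ref{cap} and the Lipschitz bound on the densities:
\[
|m_{0,1}(x)-m_{0,2}(x)|\le C\sqrt\eps+C\eps^{-n}(\delta'+\sqrt\omega).
\]
The choice $\eps=(\delta'+\sqrt\omega)^{2/(2n+1)}$ bounds the right side by a positive power of $\delta'$. Interpolation with the $C^{2+\alpha}$ bound gives such an estimate in $C^2$.

\medskip\noindent\emph{The value function.} By the second equation in \eqref{stat}, the difference $v=u_{0,1}-u_{0,2}$ solves
\[
2\nabla\cdot(m_{0,1}A_1\nabla v)=-\Delta(m_{0,1}-m_{0,2})-2\nabla\cdot\big((m_{0,1}A_1-m_{0,2}A_2)\nabla u_{0,2}\big),
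\]
with $v=0$ on $\Sigma$. The right side is bounded by a positive power of $\delta'$. The maximum principle and interpolation give such a bound for $\|v\|_{C^2}$. The first equation in \eqref{stat} then controls $F_1(\cdot,m_{0,1})-F_2(\cdot,m_{0,2})$. All exponents depend only on $n$, $p$ and $\alpha$, so \eqref{main} follows.
\end{proof}

\subsection{Recovery of Running Cost}

\begin{proof}[Proof of Theorem \ref{thmB}]
Replacing $K$ by $2K$ in Definition \ref{adm}(iii) changes only the constant in Theorem \ref{thmA}. That theorem therefore applies uniformly to the games $(U^\sigma_i,F_i,A_i)$. Since $F_2$ is Lipschitz in $z$ on $[0,2K]$, it gives
\[
|(F_1-F_2)(x,m^\sigma_{0,1})|\le|F_1(x,m^\sigma_{0,1})-F_2(x,m^\sigma_{0,2})|+K|m^\sigma_{0,1}-m^\sigma_{0,2}|\le C(\delta+\lambda^{-1})^\theta.
\]
By Lemma \ref{family}, $m^\sigma_{0,1}(x)=(1+\sigma)m_{0,1}(x)+O(\sigma^2)$ is continuous in $\sigma$. As $m_{0,1}\ge1/K$, its values cover $[m_{0,1}(x)-c,\,m_{0,1}(x)+c]$.
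\end{proof}

\subsection{Instability for Bounded Perturbations}

The idea is that each measurement is a rapidly periodic function of the phase of an oscillating coefficient, while a change of variables shows that it varies slowly with that phase.

\begin{proof}[Proof of Theorem \ref{thmC}]
Here $x_1$ denotes the first coordinate of $x$. Choose $c_0$ with $c_0+x_1\ge1$ on $\Ob$. For $\kappa=1$ and $F=0$,
\[
U_*=\big(-\log(c_0+x_1),\ (c_0+x_1)^2\big)
\]
is a stationary state. All stationary states below have the boundary values of $U_*$. When $F=0$, the stationary and the time-dependent Dirichlet problems have at most one solution, by the maximum principle for $u$ and linear theory for $m$.

Fix $\varphi\in C_c^\infty(\Omega)$ of Gevrey class $2$, with $0\le\varphi\le1$ and $\varphi=1$ on some ball. Define
\[
\kappa_s(x)=1+k^{-4}\varphi(x)\cos\big(k(x_1-s)\big),\qquad\kappa_+=\kappa_0,\quad\kappa_-=\kappa_{\pi/k}.
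\]
These functions are bounded in $C^4$ and tend to $1$ in $C^2$. Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near the support of $\varphi$, and put $\Theta_s(x)=x+s\zeta(x)e_1$. For small $|s|$ this is a diffeomorphism of $\Ob$, equal to the identity near $\Sigma$, and
\begin{equation}\label{pull}
\tilde\kappa_s(x):=\kappa_s(\Theta_s(x))=1+k^{-4}\varphi(x+se_1)\cos(kx_1).
\end{equation}

\medskip\noindent\emph{Step 1: holomorphic dependence.} Fix an input as in (a) or (b). Consider \eqref{stat} and \eqref{mfg} together, with $F=0$ and $A=\kappa I$, and with $\nabla$ replaced everywhere by $(D\Theta_s)^{-T}\nabla$. We seek $u_0,m_0\in C^{2+\alpha}(\Ob)$ and $u-u_0\in W^{2,1}_q(Q)$ with the prescribed traces. In case (a) we likewise take $m-m_0\in W^{2,1}_q(Q)$. In case (b) we take $m\in L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})$, and count $m(\cdot,0)=m_0$ among the equations. In these spaces the system is polynomial in the unknowns and in $\kappa\in C^2(\Ob)$, and holomorphic in small $s$.

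At $(s,\kappa)=(0,1)$, the function $e^{-u}$ solves the backward heat equation with positive compatible data. Hence there is a solution with $\|u\|_{C^{2+\alpha,1+\alpha/2}}\le C_R$, and $m$ is bounded by $C_R$ in its space. The derivative of the system with respect to $(u_0,m_0,u,m)$ is triangular. Its diagonal consists of the Dirichlet problems for
\[
-\Delta+2\nabla u_0\cdot\nabla,\qquad-\partial_t-\Delta+2\nabla u\cdot\nabla
\]
and their adjoints, so its inverse is bounded by $C_R$. The holomorphic implicit function theorem gives a solution that is holomorphic and bounded by $C_R$ on a complex ball
\begin{equation}\label{ball}
|s|+\|\kappa-1\|_{C^2}<r_R.
\end{equation}
The radius and the bound are uniform over the inputs, and the solution is real for real $(s,\kappa)$. The stationary part does not depend on the input. At $s=0$ it defines the states $U_\pm$, which tend to $U_*$ in $C^{2+\alpha}$ as $k\to\infty$. The games are thus admissible, and $\nabla u_{0,\pm}\neq0$.

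\medskip\noindent\emph{Step 2: the data.} Let $y(s)$ be one measured number for the coefficient $\kappa_s$: a component of the Cauchy data at a point of $\Gamma$, or a count. For $k\ge k_R$, this is a smooth real function of period $2\pi/k$. Changing variables by $\Theta_s$ gives
\[
y(s)=\mathcal Y(s,\tilde\kappa_s)\qquad\text{for }|s|<4\pi/k,
\]
where $\mathcal Y$ is holomorphic and bounded by $C_R$ on \eqref{ball}. For a count, the integral defining $\mathcal Y$ includes the factor $\det D\Theta_s$.

By \eqref{pull}, $\|\partial_s^l\tilde\kappa_s\|_{C^2}\le C^l(l!)^2$ for $l\ge1$, uniformly in $k$. To compute $y^{(j)}(s)$ we may replace $\tilde\kappa_{s+t}$ by its Taylor polynomial of degree $j$ in $t$. For complex $|t|\le\rho/j$, this polynomial differs from $\tilde\kappa_s$ by at most $\sum_{l=1}^j(C\rho)^l$. If $\rho=\rho_R$ is small and $k\ge k_R$, we stay in \eqref{ball}. Cauchy's estimate gives
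\[
|y^{(j)}(s)|\le C_R\,j!\,(j/\rho)^j\le C_R(j^2/\rho)^j.
\]
Every derivative of $y$ of positive order vanishes somewhere in each period. Integrating $j$ times, we find
\[
|y(0)-y(\pi/k)|\le(2\pi/k)^j\sup|y^{(j)}|\le C_R\Big(\frac{2\pi j^2}{\rho k}\Big)^j.
\]
Taking $j=\lfloor(\rho k/(2\pi e))^{1/2}\rfloor$ proves (a) and (b).

\medskip\noindent\emph{Step 3: the unknowns.} For large $k$ we have $\|\kappa_+-\kappa_-\|_\infty=2k^{-4}$. The stationary equations can be written as
\[
\kappa=\frac{\Delta u_0}{|\nabla u_0|^2},\qquad
\nabla\kappa\cdot\nabla u_0=-\frac{\Delta m_0}{2m_0}-\kappa\,\frac{\nabla m_0\cdot\nabla u_0}{m_0}-\kappa^2|\nabla u_0|^2.
\]
The first gives $\|u_{0,+}-u_{0,-}\|_{C^2}\ge ck^{-4}$. The difference $u_{0,+}-u_{0,-}$ also solves a linear Dirichlet problem with bounded drift and source $O(k^{-4})$, so its $C^1$ norm is $O(k^{-4})$. On the other hand, $\nabla(\kappa_+-\kappa_-)\cdot\nabla u_{0,+}$ has supremum norm at least $ck^{-3}$. Subtracting the two versions of the second identity therefore gives $\|m_{0,+}-m_{0,-}\|_{C^2}\ge ck^{-3}$.

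Finally, a modulus $C|\log\delta|^{-\gamma}$ would imply $k^{-4}\le C_Rk^{-\gamma/2}$ for all large $k$, and hence $\gamma\le8$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BK} M. Belishev and Y. Kurylev, To the reconstruction of a Riemannian manifold via its spectral data (BC-method), \emph{Comm. Partial Differential Equations} 17 (1992), 767--804.

\bibitem{BILL} D. Burago, S. Ivanov, M. Lassas and J. Lu, Quantitative stability of Gel'fand's inverse boundary problem, arXiv:2012.04435.

\bibitem{dHKO} M. V. de Hoop, P. Kepley and L. Oksanen, On the construction of virtual interior point source travel time distances from the hyperbolic Neumann-to-Dirichlet map, \emph{SIAM J. Appl. Math.} 76 (2016).

\bibitem{DLZ} M.-H. Ding, H. Liu and G.-H. Zheng, Determining internal topological structures and running cost of mean field games with partial boundary measurement, arXiv:2408.08911.

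\bibitem{FS} W. H. Fleming and H. M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

\bibitem{ILY} O. Imanuvilov, H. Liu and M. Yamamoto, Lipschitz stability for determination of states and inverse source problem for the mean field game equations, \emph{Inverse Probl. Imaging} 18 (2024).

\bibitem{KKLbook} A. Katchalov, Y. Kurylev and M. Lassas, \emph{Inverse Boundary Spectral Problems}, Chapman \& Hall/CRC, 2001.

\bibitem{KKL} A. Katsuda, Y. Kurylev and M. Lassas, Stability of boundary distance representation and reconstruction of Riemannian manifolds, \emph{Inverse Probl. Imaging} 1 (2007), 135--157.

\bibitem{Klibanov} M. V. Klibanov, A coefficient inverse problem for the mean field games system, \emph{Appl. Math. Optim.} 88 (2023).

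\bibitem{KLL} M. V. Klibanov, J. Li and H. Liu, H\"older stability and uniqueness for the mean field games system via Carleman estimates, arXiv:2304.00646.

\bibitem{Kobayashi} S. Kobayashi, \emph{Transformation Groups in Differential Geometry}, Springer, 1972.

\bibitem{KRS} H. Koch, A. R\"uland and M. Salo, On instability mechanisms for inverse problems, \emph{Ars Inveniendi Analytica} (2021).

\bibitem{Krylov} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{LasryLions} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{LS} T. Liimatainen and M. Salo, $n$-harmonic coordinates and the regularity of conformal mappings, \emph{Math. Res. Lett.} 21 (2014), 341--361.

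\bibitem{Lin} Y.-H. Lin, The Calder\'on problem for the infinity Laplacian with large affine boundary data, arXiv:2608.17797.

\bibitem{Lionheart} W. R. B. Lionheart, Conformal uniqueness results in anisotropic electrical impedance imaging, \emph{Inverse Problems} 13 (1997), 125--134.

\bibitem{LL} H. Liu and C. W. K. Lo, Simultaneously decoding the unknown stationary state and function parameters for mean field games, arXiv preprint, January 2025.

\bibitem{LLZ} H. Liu, C. W. K. Lo and S. Zhang, Decoding a mean field game by the Cauchy data around its unknown stationary states, arXiv:2405.18943.

\bibitem{LMZ} H. Liu, C. Mou and S. Zhang, Inverse problems for mean field games, \emph{Inverse Problems} 39 (2023), 085003.

\bibitem{LZ} H. Liu and S. Zhang, On an inverse boundary problem for mean field games, arXiv:2212.09110.

\bibitem{Mandache} N. Mandache, Exponential instability in an inverse problem for the Schr\"odinger equation, \emph{Inverse Problems} 17 (2001), 1435--1444.

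\bibitem{Neishtadt} A. I. Neishtadt, The separation of motions in systems with rapidly rotating phase, \emph{J. Appl. Math. Mech.} 48 (1984), 133--139.

\bibitem{Oksanen} L. Oksanen, Solving an inverse problem for the wave equation by using a minimization algorithm and time-reversed measurements, arXiv:1101.4836.

\bibitem{Ren} K. Ren, An excursion into inverse problems for nonlinear PDEs, arXiv:2612.44036.

\bibitem{XYL} L. Xu, W. Yin and H. Liu, Travel-time tomography from mean field game dynamics, arXiv:2605.15602.

\end{thebibliography}
\end{document}
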